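# Distillation without Calibration: The Exact Tradeoff between Teacher Bias and Source Reward Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distillation of a biased $D$-dimensional autoregressive teacher into a $d$-dimensional student when rewards can be queried only on source prompts. Existing guarantees first calibrate the teacher, which takes $\Omega(D)$ queries. We determine what can be achieved with fewer.

Let $N_k=d^{1/k}D^{1-1/k}$. For budgets between $N_k$ and $N_{k+1}$, up to logarithmic margins, the minimax regret against the oracle student converges to exactly $2\lambda(H-1)E_k(b)$. Here $\lambda$ is the KL weight, $H$ is the horizon, and $b$ is the teacher's token-level bias. The constant $E_k(b)$ is the error of a univariate polynomial approximation and has order $\tanh(b/4)^{k+1}/(k+1)$. Each threshold therefore removes one more power of the bias. The upper bound uses one nonadaptive batch of queries. The lower bound holds for adaptive learners with an exact verifier, even when the source features cover the target features up to a logarithmic factor.

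## 1 Introduction

Distillation passes a teacher's errors on to its student. A verifier can correct these errors, but verifiers are often available only on prompts other than those on which the student will be used.

Hu, Zhang and Simchi-Levi (2026) formalized this problem for linear-softmax language models. Their algorithm, IterCaL, uses source rewards to calibrate the teacher and distills the result on target prompts. It converges to the best student, whereas direct teacher matching does not.

That guarantee rests on estimating all $D$ teacher parameters. Their bound on the squared calibration error after $N$ queries is never smaller than $4D^2/(N+2)$. Yet one distills because $D$ is very large, and the object to be learned has only $d\ll D$ parameters. This leads to our question:

> *How much of a teacher's bias can be removed from its student with far fewer source rewards than it takes to calibrate the teacher?*

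**Our contribution.** We answer this question, including the leading constant. For fixed $H\ge2$ and $b\le1$, the minimax regret forms a staircase.

| Source queries $N$ | Order of the minimax regret |
|---|---|
| $N\le d/2$ | $\lambda Hb$, as for direct matching |
| $d\ll N\ll\sqrt{dD}$ | $\lambda Hb^2$ |
| $\sqrt{dD}\ll N\ll d^{1/3}D^{2/3}$ | $\lambda Hb^3$ |
| $N_k\ll N\ll N_{k+1}$ | $\lambda H\tanh(b/4)^{k+1}/(k+1)$ |

The result has two consequences. First, calibration is unnecessary. A small student can be learned to any fixed accuracy from $o(D)$ queries, a budget at which the teacher itself cannot be appreciably improved in the worst case.

Second, feature coverage does not replace target feedback. As the target regret decreases, the exponent of $D$ tends to one. This happens on instances that $O(d)$ target queries would solve. The obstruction is autoregressive: it comes from the softmax normalizers at the prefixes that the student chooses to visit, and it vanishes at $H=1$.

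**Paper structure.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the matching bounds. Section 5 compares them with direct matching, calibration and target feedback, and Section 6 discusses limitations. Appendix A reviews related work, and the remaining appendices contain the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{osc}f=\max f-\min f$, and $\|\cdot\|$ for the Euclidean norm. The map $\operatorname{clip}_\tau$ projects onto $[-\tau,\tau]$. Unless stated otherwise, $K$ is a constant that depends only on $(k,b)$ and may change between lines.

## 2 Model setup

We use the model of Hu et al. (2026). There are fixed source prompts $x_1,\dots,x_n$ and target prompts $\tilde x_1,\dots,\tilde x_m$. An answer $a_{1:H}$ consists of $H$ tokens, each taken from a finite set of legal tokens at the prefix $s_h=(x,a_{1:h-1})$. Known features $\phi\in\mathbb R^D$ and $\phi_{\rm stu}\in\mathbb R^d$, of norm at most one, define
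$$
\pi_w(a\mid s)\propto e^{w^\top\phi(s,a)},\qquad
\pi_{{\rm stu},\theta}(a\mid s)\propto e^{\theta^\top\phi_{\rm stu}(s,a)}.
$$
All parameters have norm at most $B$, where $B\ge1$, and $\Theta$ is the student ball. The teacher $\pi_{\rm tea}=\pi_{w_{\rm tea}}$ and a positive reference policy $\pi_{\rm pre}$ are known.

The reward $R(x,a_{1:H})\in[0,1]$ is unknown. A *query* returns its exact value at any answer to a source prompt. The objective $J(\pi)$ is the average over target prompts of $\mathbb E_\pi R-\lambda\,{\rm KL}(\pi\|\pi_{\rm pre})$. At each prompt, the unrestricted optimum is $\pi^\star\propto\pi_{\rm pre}e^{R/\lambda}$.

**Assumption 1 (Realizability).** A single $w^\star$ satisfies $\pi^\star=\pi_{w^\star}$ on all source and target prompts.

Define
$$
C_w(\theta)=\frac\lambda m\sum_{j=1}^m{\rm KL}\big(\pi_{{\rm stu},\theta}(\cdot\mid\tilde x_j)\,\|\,\pi_w(\cdot\mid\tilde x_j)\big).
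$$
Then $J(\pi^\star)-J(\pi_{{\rm stu},\theta})=C_{w^\star}(\theta)$. The *regret* against the oracle student is therefore
$$
\Delta(\theta)=C_{w^\star}(\theta)-\min_\Theta C_{w^\star}.
$$
The student class may be misspecified, and the minimizer need not be unique.

**Assumption 2 (Teacher bias).** For a known $b>0$, every source and target prefix $s$ satisfies
$$
\operatorname*{osc}_a\,\log\frac{\pi^\star(a\mid s)}{\pi_{\rm tea}(a\mid s)}\le b.
$$

We do not require $b$ to be small. Let $\bar b$ be a known bound on the oscillation of the full-answer log-ratio at each source prompt. Every token log-ratio lies in $[-b,b]$, so $\bar b=2Hb$ is always valid.

A *source comparison* is a source prefix $s$ with two legal tokens $a,a'$. Its vector is $z=\phi(s,a)-\phi(s,a')$. Draw the prompt and position uniformly, draw $s$ and $a$ from the teacher, and draw $a'$ uniformly. Then $G=\mathbb E[zz^\top]$ is the joint source information matrix of Hu et al.

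For the target side, put $u(s,a)=\phi(s,a)-\mathbb E_{a'\sim\pi_{\rm tea}(\cdot\mid s)}\phi(s,a')$. Draw a target prompt and position uniformly, and draw the prefix $s$ and a token $a^0$ from the student $\theta$. Draw $a^1,\dots,a^k$ independently from the teacher at $s$. Let $Q_\theta$ be the law of $(u_0,\dots,u_k)$, where $u_l=u(s,a^l)$.

**Assumption 3 (Feature coverage).** We have $G\succ0$, and for some $\chi\ge1$,
$$
\mathbb E_{Q_\theta}[u_lu_l^\top]\preceq\chi G\qquad\text{for all }\theta\in\Theta\text{ and all }l.
$$

The condition $G\succ0$ is the identification assumption of Hu et al., and it already makes $\chi$ finite. The coefficient $\chi$ measures the covariate shift through second moments only. The two prompt sets need not overlap.

Fix $H$, $b$ and $\lambda$. Let $\mathfrak R(N,D,d)$ be the minimax expected regret of randomized adaptive learners that make at most $N$ queries. The worst case ranges over all finite instances satisfying Assumptions 1–3 with dimensions at most $D$ and $d$, radius $B\le D$, and $\chi\le\log^2D$.

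## 3 Algorithm

Let $v=w^\star-w_{\rm tea}$ and $y(s,a)=v^\top u(s,a)$, so that $|y|\le b$. The token log-ratio is
$$
\log\frac{\pi^\star(a\mid s)}{\pi_{\rm tea}(a\mid s)}=y(s,a)-\psi(s),\qquad
\psi(s)=\log\mathbb E_{a\sim\pi_{\rm tea}(\cdot\mid s)}e^{y(s,a)}.
$$
Writing $\mathbb E_\theta$ for a student rollout on a uniform target prompt, we obtain
$$
C_{w^\star}(\theta)=C_{w_{\rm tea}}(\theta)+\lambda\,\mathbb E_\theta\sum_{h=1}^H\big[\psi(s_h)-y(s_h,a_h)\big].\tag{1}
$$
Our algorithm estimates the correction in (1) without an accurate estimate of $v$.

**Replacing the normalizer by a polynomial.** Let $\mathcal P_k$ be the space of polynomials $f$ of degree at most $k$ with $f(0)=f(1)$. Define
$$
F_b(p)=\log(1-p+pe^b)-bp,\qquad
E_k(b)=\min_{f\in\mathcal P_k}\max_{p\in[0,1]}|F_b(p)-f(p)|.\tag{2}
$$
Lemma 9 turns the minimizer in (2) into a polynomial $\mathsf p$ in $k+1$ variables. It depends only on $(k,b)$, has degree at most $k$, and has no constant term. For a number $c$ independent of $\theta$,
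$$
\Big|C_{w^\star}(\theta)-C_{w_{\rm tea}}(\theta)-\lambda H\,\mathbb E_{Q_\theta}\mathsf p(v^\top u_0,\dots,v^\top u_k)-c\Big|\le\lambda(H-1)E_k(b).\tag{3}
$$

**Labels and sketches.** Lemma 10 selects source comparisons $z_1,\dots,z_M$, with $M\le17D$, such that $\Sigma=\sum_iz_iz_i^\top\succeq DG$. This step uses no rewards. Put
$$
\mathbf x=(v^\top z_i)_{i\le M},\qquad\alpha(u)=(z_i^\top\Sigma^{-1}u)_{i\le M},
$$
so that $v^\top u=\alpha(u)^\top\mathbf x$.

Lemma 11 uses teacher completions of the two branches of comparison $i$ to produce a bounded *label* $Y_i$ with mean within $\beta$ of $\mathbf x_i$. A *sketch of rate $q$* is a vector in $\mathbb R^M$ with independent coordinates. Coordinate $i$ equals $Y_i/q$, for a fresh label $Y_i$, with probability $q$. Otherwise it is zero.

A sketch is a very noisy estimate of $\mathbf x$. Products of independent sketches nevertheless estimate monomials well once they are averaged over the target.

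Given an accuracy $\eta\in(0,1)$ and a confidence parameter $t\ge1$, set
$$
\begin{gathered}
\sigma=2\bar b+b+1,\qquad\Lambda=\chi/\eta,\qquad\beta=\eta/\sqrt{17\Lambda D},\\
S=2\sigma\sqrt{\Lambda\log D},\qquad q=S^2\Big(\frac{t}{\eta^2D}\Big)^{1/k},\qquad\tau=S/q.
\end{gathered}\tag{4}
$$
Let $\Theta_0$ be an $\eta/(8BH)$-net of $\Theta$ of size at most $(1+16B^2H/\eta)^d$.

> **Algorithm 1: Distillation by products of sketches**
>
> 1. Independently draw sketches $\hat{\mathbf x}^1,\dots,\hat{\mathbf x}^{k-1}$ of rate $q$, and sketches $\tilde{\mathbf x}^1,\dots,\tilde{\mathbf x}^{\lceil8t\rceil}$ of rate $q/\lceil8t\rceil$. If these would need more than $34kqD$ labels, return $\theta=0$.
> 2. For each $\theta\in\Theta_0$, write each monomial of $\mathsf p(v^\top u_0,\dots,v^\top u_k)$ as $\prod_{l=1}^r\alpha_l^\top\mathbf x$. Here each $\alpha_l$ is one of $\alpha(u_0),\dots,\alpha(u_k)$. Define
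> $$c_0=\mathbf 1\{\max_l\|\alpha_l\|^2\le\Lambda\},\qquad c_l=c_{l-1}\operatorname{clip}_\tau(\alpha_l^\top\hat{\mathbf x}^l)\quad(1\le l<r).$$
> Estimate the monomial's mean by the median over $j$ of $\mathbb E_{Q_\theta}[c_{r-1}\alpha_r]^\top\tilde{\mathbf x}^j$.
> 3. Combine these estimates using the coefficients of $\mathsf p$, and call the result $\hat F(\theta)$.
> 4. Return a minimizer $\hat\theta$ of $C_{w_{\rm tea}}+\lambda H\hat F$ over $\Theta_0$.

All queries are chosen before any reward is observed. The laws $Q_\theta$ are known, so Steps 2–4 need no queries.

## 4 Theoretical guarantee

Recall that $N_k=d^{1/k}D^{1-1/k}$. Our first result is nonasymptotic and holds for every vocabulary, horizon and KL weight.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold and $D\ge3$. Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$, and put
$$
N_\star=K\,e^{3\bar b}\,\chi\,\varepsilon^{-1-2/k}\log^3\!\Big(\frac{BHD\chi}{\varepsilon\delta}\Big)\,N_k .
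$$
If $N_\star\le D$, then Algorithm 1, with suitable $\eta$ and $t$, makes at most $N_\star$ queries. With probability at least $1-\delta$, it returns a student with
$$
\Delta(\hat\theta)\le2\lambda(H-1)E_k(b)+\lambda H\varepsilon .
$$

No learner improves on the first term until its budget approaches the next threshold.

**Theorem 2 (Lower bound).** Fix $k\ge1$, $H\ge2$, $b>0$ and $0<\lambda\le1/(2Hb)$. Let $D\to\infty$ with $2\le d=o(D)$ and $N\le N_{k+1}/\log^6D$. Then
$$
\liminf\mathfrak R(N,D,d)\ge2\lambda(H-1)E_k(b).
$$

The restriction on $\lambda$ only keeps the rewards of the hard instances in $[0,1]$. Together, the two bounds give our main result.

**Theorem 3 (Exact minimax regret).** Fix $k,H,b,\lambda$ as in Theorem 2. Let $D\to\infty$ with $d\ge2$ and
$$
N_k\log^6D\le N\le N_{k+1}/\log^6D .
$$
Then
$$
\mathfrak R(N,D,d)\longrightarrow2\lambda(H-1)E_k(b).
$$
Moreover, with $\rho=\tanh(b/4)$,
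$$
\frac{\rho^{k+1}}{k+1}\le E_k(b)\le\frac4{1-\rho}\cdot\frac{\rho^{k+1}}{k+1}.\tag{5}
$$

For example, take $k\ge2$ and $2\le d\le D^{0.99}$. Fix a target regret strictly between $2\lambda(H-1)E_k(b)$ and $2\lambda(H-1)E_{k-1}(b)$. Up to logarithmic factors, $d^{1/k}D^{1-1/k}$ queries are then necessary and sufficient. As the required accuracy increases, the cost moves from the student's dimension to the teacher's.

## 5 Separations from Direct Matching, Calibration, and Target Feedback

The next proposition compares the staircase with three alternatives.

**Proposition 4.** Fix $H\ge2$, $b>0$ and $0<\lambda\le1/(2Hb)$, and let $D$ be sufficiently large.

1. *Direct matching.* Every minimizer of $C_{w_{\rm tea}}$ has regret at most $2\lambda Hb$. If $d<D$ and $N\le d/2$, then $\mathfrak R(N,D,d)\ge\lambda(H-1)b/5$.
2. *Calibration.* Suppose a learner makes $N$ queries and outputs an arbitrary policy $\hat\pi$. On some instance with $\chi=1$ and a suboptimal teacher,
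$$
\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge(1-N/D)\,[J(\pi^\star)-J(\pi_{\rm tea})].
$$
3. *Target feedback.* On each family of instances used to prove Theorem 2, $O(d/\varepsilon^2)$ target queries give expected regret at most $\varepsilon$.

Part 1 is the first step of the staircase. Part 2 shows that the sublinear budgets of Theorem 3 cannot be matched by first learning an accurate teacher. Part 3 shows that the dependence on $D$ in Theorem 2 is caused by the missing target rewards.

## 6 Discussion

Source queries and teacher quality can be exchanged at an exact rate. The part of the bias that enters the student's objective linearly can be removed at a cost of about $d$ queries. The rest enters through the normalizers, and removing its degree-$k$ part costs about $d^{1/k}D^{1-1/k}$ queries.

Our results concern reward queries only. Algorithm 1 searches a net and evaluates known expectations over prefixes, and we make no claim about its running time. Its budget contains the factor $e^{3\bar b}$, so the teacher must be reasonably accurate on whole source answers.

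The lower bound is a worst-case statement. It uses a vocabulary whose size is independent of $D$ but depends on the desired precision of the constant. It also uses students with several nearly tied optima, so a curved student objective may permit smaller regret. The logarithmic windows around the thresholds remain open, as does the regime in which $k$ grows with $D$.

## A Related Work

**Distillation and post-training.** The model, the oracle benchmark and the use of token-level branching are due to Hu et al. (2026). They prove convergence for a fixed model as $N\to\infty$, whereas we characterize budgets below $D$. Dao et al. (2021) correct the first-order effect of teacher error in supervised distillation, which is the idea behind our case $k=1$. Yamamoto and Wainwright (2026) treat teacher bias in regression under covariate shift. Liu et al. (2026) study reverse-KL distillation from teacher feedback under misspecification. Foster et al. (2025) learn realizable autoregressive softmax policies from a number of reward queries that is polynomial in the full dimension.

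**Functional estimation from few samples.** Polynomial approximation, paired with moment-matching priors, goes back to Lepski et al. (1999). Cai and Low (2011) obtained a sharp constant by this method, and arXiv:2612.26386 applies it to functionals of high-dimensional regression coefficients. Multiplying independent estimates is also an established device (Robins et al., 2008; Koltchinskii and Li, 2023).

The closest sublinear results are those of Kong and Valiant (2018), Kong et al. (2020) and Lee et al. (2023). They estimate an optimal risk or value without learning a policy that attains it. Lee et al. do so through a polynomial approximation of the maximum. We learn a policy, allow arbitrary designs under second-moment coverage, and obtain matching thresholds in both $d$ and $D$, together with the exact limiting risk.

Lemma 8 is an instance of the classical exponential representation of Pick functions (Aronszajn and Donoghue, 1956; see also Bondesson, 1992). We use it to reduce every vocabulary to the univariate problem (2).

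**Query complexity.** The exponent $1-1/k$ and the use of a Hadamard transform to hide information are familiar from Forrelation (Aaronson and Ambainis, 2018; Bansal and Sinha, 2021). Our lower bound follows the strategy of Bansal and Sinha, which combines interpolation with low-level Fourier bounds. We adapt it to general moment-matched priors and real-valued observations. Lemma 13 is a Gaussian analogue of the bound of Tal (2020). Its proof follows the level-by-level martingale method of Girish et al. (2021).

## B Mathematical Tools

We use three published results, in addition to the Hoeffding and Chernoff bounds.

**Lemma 5 (Batson et al., 2012).** Let $V=\sum_iv_iv_i^\top$ be a finite sum with $v_i\in\mathbb R^n$. There are weights $s_i\ge0$, at most $4n$ of them nonzero, such that $V\preceq\sum_is_iv_iv_i^\top\preceq9V$.

**Lemma 6 (Boucheron et al., 2013, Theorem 6.10).** Let $Z$ have independent coordinates in $[-a,a]$, and let $f$ be convex and $L$-Lipschitz. With probability at least $1-e^{-t}$, we have $f(Z)\le\mathbb Ef(Z)+2aL\sqrt{2t}$.

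**Lemma 7 (Rio, 2009).** For martingale differences $d_i$ and $p\ge2$, we have $\|\sum_id_i\|_{L^p}^2\le(p-1)\sum_i\|d_i\|_{L^p}^2$.

## C Proofs in Section 4

We state the supporting lemmas and then combine them. Their proofs are in Appendix D.

### C.1 The upper bound

The first lemma shows that two-point laws are the extreme cases for the normalizer.

**Lemma 8.** For every finitely supported random variable $X\in[0,1]$, there is a probability measure $\gamma$ on $[0,1]$ such that
$$
\log\mathbb Ee^{zX}=\int\log(1-p+pe^z)\,d\gamma(p)\qquad\text{for all }z\in\mathbb R.
$$

As a result, the univariate problem (2) controls the approximation error at every prefix.

**Lemma 9.** A polynomial $\mathsf p$ with the properties stated in and before (3) exists. Moreover, (5) holds.

The next two lemmas supply the source comparisons and their labels.

**Lemma 10.** There are $M\le17D$ source comparisons, possibly repeated, with $\Sigma\succeq DG$. For every $\theta$ and $l$,
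$$
\mathbb E_{Q_\theta}[\alpha(u_l)\alpha(u_l)^\top]\preceq(\chi/D)I,\qquad\mathbb E_{Q_\theta}\|\alpha(u_l)\|^2\le\chi.\tag{6}
$$

**Lemma 11.** Let $L=\lceil e^{2\bar b}(2\bar b+\log(1/\beta))\rceil$. For any source comparison, $2L+1$ nonadaptive queries produce a label $Y$ with $|Y|\le2\bar b$ and $|\mathbb EY-v^\top z|\le\beta$.

The main estimate is the following. It obtains failure probability of order $e^{-t}$ at a cost proportional to $t^{1/k}$. Independent repetition would cost a factor $t$, and would replace $d^{1/k}$ by $d$ in Theorem 1.

**Lemma 12.** Suppose $q\le1$. For a fixed $\theta$ and a fixed monomial, the estimate in Step 2 has error at most $K\eta$ with probability at least $1-2ke^{-t}$.

**Proof of Theorem 1.** Take $t=\log(K_0|\Theta_0|/\delta)$, where $K_0=K_0(k,b)$ is large, and suppose for now that $q\le1$. Then (4) gives $t\le D$ and $qD\ge t$. The expected number of labels is $kqM\le17kqD$. By the Chernoff bound, Step 1 aborts with probability at most $e^{-t}$.

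Apply Lemma 12 to every monomial and every point of the net. With probability at least $1-\delta$, the algorithm does not abort and, by (3),
$$
|C_{w^\star}(\theta)-C_{w_{\rm tea}}(\theta)-\lambda H\hat F(\theta)-c|\le\lambda(H-1)E_k(b)+K\lambda H\eta\qquad(\theta\in\Theta_0).
$$

The gradient of $C_{w^\star}$ is $\lambda$ times the mean of the student score multiplied by the answer log-ratio. The score has norm at most $2H$, and the log-ratio is at most $4BH$ in absolute value. Passing to the net therefore costs at most $\lambda H\eta$. Hence
$$
\Delta(\hat\theta)\le2\lambda(H-1)E_k(b)+(2K+1)\lambda H\eta .
$$
Choose $\eta=\varepsilon/(2K+1)$.

Let $\mathcal L=\log(BHD\chi/(\varepsilon\delta))$. Then $t\le Kd\mathcal L$ and $L\le K(1+\bar b)e^{2\bar b}\mathcal L$. By (4), the number of queries is at most
$$
34kqD(2L+1)\le K(1+\bar b)^3e^{2\bar b}\chi\,\varepsilon^{-1-2/k}\mathcal L^3N_k\le N_\star .
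$$
This numerical inequality does not use $q\le1$. Since $N_\star\le D$, it also proves that $q\le1$. Throughout, $D$ and $d$ were needed only as upper bounds on the dimensions. ∎

### C.2 The lower bound

We first bound the derivatives of an adaptive algorithm's acceptance probability.

**Lemma 13.** Let $n\ge3$ and $g\sim\mathcal N(0,I_n)$. Suppose an algorithm adaptively reads at most $N$ coordinates of $x+\tau g$ and accepts with probability $f(x)$. For every $r\ge1$ and $x\in\mathbb R^n$,
$$
\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}f(x)|\le K_r\,(N\log^2n/\tau^2)^{r/2},
$$
where $K_r$ depends only on $r$.

For a power of two $P\ge4$, identify $[P]$ with a vector space over $\mathbb F_2$. Let $U_{\ell j}=P^{-1/2}(-1)^{\ell\cdot j}$ be the orthogonal Hadamard matrix. The next lemma shows that $U$ hides an exchange of two moment-matched laws.

**Lemma 14.** Let $\mu_+,\mu_-$ be compactly supported laws on $\mathbb R^A$ whose moments agree up to degree $k$. Let $\sigma\in\{-1,0,1\}^P$ and $\Xi=\max_\ell|\sum_j\sigma_j(-1)^{\ell\cdot j}|$. For $s\in[-1,1]$, let $X\in\mathbb R^{P\times A}$ have independent rows, with
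$$
X_j\sim\mu_+\ \text{ if }\sigma_j=0,\qquad X_j\sim\tfrac{1+s\sigma_j}2\mu_++\tfrac{1-s\sigma_j}2\mu_-\ \text{ otherwise}.
$$
An algorithm adaptively reads at most $N'$ rows of $UX+\tau g$, where $g$ has independent standard Gaussian entries. Let $\Phi(s)$ be its acceptance probability. If $\varrho=N'A\log^2(PA)/(\tau^2P)\le1$, then
$$
|\Phi(1)-\Phi(-1)|\le K\big(\Xi\varrho^{(k+1)/2}+P\varrho^{k+1}\big),
$$
where $K$ depends only on $k$, $A$ and $\mu_\pm$.

**Proof of Theorem 2.** Fix a small $\epsilon>0$. In this proof, constants may depend on $k,b,H,\lambda,\epsilon$, and the symbols in (4) are reused with new meanings.

*Moment-matched laws.* Put $b'=b-\epsilon$. Since $|\partial_bF_b|\le1$, we have $E_k(b')\ge E_k(b)-\epsilon$. The Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates $\mathcal P_k$ and integrates $F_{b'}$ to $E_k(b')$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_\pm$ that agree on $\mathcal P_k$ and satisfy
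$$
\int F_{b'}\,d(\nu_+-\nu_-)=2E_k(b').
$$

Draw $p\sim\nu_\pm$, and then independent ${\rm Bernoulli}(p)$ variables $\zeta_1,\dots,\zeta_A$ with average $\bar\zeta$. Let $\mu_\pm$ be the law of $X=b'(\zeta-\bar\zeta\mathbf 1)$. For a polynomial $h$ of degree at most $k$, the function $p\mapsto\mathbb E[h(X)\mid p]$ is a polynomial of degree at most $k$. It equals $h(0)$ at both endpoints, so it belongs to $\mathcal P_k$. Thus the moments of $\mu_\pm$ agree up to degree $k$.

For $x\in\mathbb R^A$, put
$$
\psi(x)=\log\Big(\frac1A\sum_te^{x_t}\Big)-\frac1A\sum_tx_t .
$$
Then $\psi(X)=F_{b'}(\bar\zeta)$. Write $m_\pm=\int\psi\,d\mu_\pm$. By the law of large numbers, we can fix $A$ so that
$$
\Gamma:=m_+-m_-\ge2E_k(b)-3\epsilon>0 .
$$

*Prompts and features.* Fix a power of two $J\ge\max\{4,1/\epsilon\}$. A token is a pair $(c,t)\in[J]\times[A]$, whose entries we call its route and its content. Let $d'=\lfloor d/2\rfloor$, and let $P$ be the largest power of two with $d'PA+1\le D$. Then $P\asymp D/d\to\infty$.

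Split $[P]$ into cells of size $J$, and color each cell bijectively by $[J]$. For colors $c\ne c'$, let
$$
\sigma_j^{c,c'}=\mathbf 1\{j\text{ has color }c'\}-\mathbf 1\{j\text{ has color }c\}.
$$
If the cells are colored independently and uniformly, each sum $\sum_j\sigma^{c,c'}_j(-1)^{\ell\cdot j}$ has independent, centered, bounded contributions from the cells. By Hoeffding's inequality and a union bound, we can fix a coloring for which all these sums are $O(\sqrt{P\log P})$.

For each block $i\in[d']$, create one target prompt per cell and one source prompt per $\ell\in[P]$. The calibration parameter consists of a scalar $w_0$ and vectors $y_{ij}$ in the sum-zero subspace of $\mathbb R^A$, for $i\in[d']$ and $j\in[P]$. Its dimension is at most $D$.

Put $\kappa=\tau=(\log D)^{-3/4}$. All logits at position one are zero. At a position $h\ge2$, after a first route $c_1$, token $(c,t)$ has logit
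$$
w_0\mathbf 1\{h=2,\ c=c_1\}+
\begin{cases}
y_{ij}(t)&\text{on a target prompt, where $j$ is its cell's element of color $c_1$},\\
\kappa\sum_jU_{\ell j}\,y_{ij}(t)&\text{on the source prompt }(i,\ell).
\end{cases}
$$
These logits are linear in the parameter. Halving the features and doubling the parameter makes all feature norms at most one.

The student has a parameter $\theta_i\in\mathbb R^2$ for each block. At positions one and two, its logit is $\theta_i^\top(\cos(2\pi c/J),\sin(2\pi c/J))$. Its later logits are zero. Let $p_{\theta_i}$ be the resulting law of each of its first two routes. Take $B=D$.

*Teacher and rewards.* The teacher has $w_0=\gamma:=(2\log J+1)/\epsilon$ and $y=0$. Set $\pi_{\rm pre}=\pi_{\rm tea}$.

The true parameter also has $w_0=\gamma$. Independently for each block, draw a uniform color $\omega_i$. Given these colors, independently draw $X_{ij}\sim\mu_-$ if $j$ has color $\omega_i$, and $X_{ij}\sim\mu_+$ otherwise. Set
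$$
y_{ij}=X_{ij}+\tau\Pi g_{ij},\qquad R=\tfrac12+\lambda\log(\pi_{w^\star}/\pi_{\rm tea}).
$$
Here the $g_{ij}$ are independent standard Gaussian vectors, and $\Pi$ projects onto the sum-zero subspace. Assumption 1 holds by the definition of $R$.

*Validity.* With probability $1-o(1)$, every entry of every $\tau g_{ij}$ is $O(\tau\sqrt{\log D})=o(1)$. The target bias is then at most $b'+o(1)\le b$.

A source logit difference has the form $\kappa\sum_jU_{\ell j}(y_{ij}(t)-y_{ij}(t'))$. Given $\omega_i$, its summands are independent and symmetric, and it is sub-Gaussian with variance proxy $O(\kappa^2)$. With probability $1-o(1)$, all these differences are $O(\kappa\sqrt{\log D})=o(1)$.

Let $\mathcal V$ be the intersection of these two events. On $\mathcal V$, Assumption 2 holds, $R\in[0,1]$, and $\|w^\star\|=O(\sqrt D)\le B$.

We check Assumption 3 before rescaling the features. Contents are uniform and independent of routes under the teacher, every student and the uniform alternative. All cross terms between $w_0$ and $y$ therefore vanish. The $y$-block of $G$ is
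$$
\frac{H-1}H\cdot\frac{2\kappa^2}{d'PA}\,I,
$$
and the corresponding target blocks are at most $\frac{H-1}H\cdot\frac J{d'PA}I$. The $w_0$-entry of $G$ is at least $1/(HJ)$, and its target counterparts are at most $1/H$. Thus $G\succ0$, and $\chi=J/\kappa^2\le\log^2D$ is valid for large $D$.

*The colors stay hidden.* Fix a learner. Extend it arbitrarily to reward functions outside $\mathcal V$, keeping its query budget. Let $\hat\theta$ be its output, and draw $\hat c_i\sim p_{\hat\theta_i}$.

Put $N'=\lfloor N/(\epsilon d')\rfloor$. On every run, at most an $\epsilon$ fraction of the blocks receive more than $N'$ queries. For a fixed block $i$, simulate the other blocks internally, and stop the learner before it exceeds $N'$ queries to block $i$. If it is stopped, output an arbitrary color. Otherwise output $\hat c_i$.

A reward on prompt $(i,\ell)$ is a function of row $\ell$ of $UX_i+\tau Ug_i$, and $Ug_i$ is standard Gaussian. Apply Lemma 14 with $\sigma^{c,c'}$. Its endpoints $s=1$ and $s=-1$ are the hypotheses $\omega_i=c$ and $\omega_i=c'$. The query budget gives
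$$
N'=O\big(P^{k/(k+1)}\log^{-6}D\big),\qquad\varrho=O\big(P^{-1/(k+1)}\log^{-5/2}D\big).
$$
The bound in Lemma 14 is therefore $O(\log^{-2}D)$. The stopped learner's output has the same law under all $J$ hypotheses, up to $o(1)$, so it equals $\omega_i$ with probability at most $1/J+o(1)$. Accounting for the stopped runs,
$$
\frac1{d'}\sum_i\mathbb E\,p_{\hat\theta_i}(\omega_i)\le\frac1J+\epsilon+o(1)\le2\epsilon+o(1).\tag{7}
$$

*From hidden colors to regret.* Let $\bar\psi_{ic}$ be the average of $\psi(y_{ij})$ over the indices $j$ of color $c$. Each token law factorizes into a route and a content. The chain rule for KL gives
$$
C_{w^\star}(\theta)=\text{const}+\frac\lambda{d'}\sum_i\Big[V(\theta_i)+(H-1)\sum_cp_{\theta_i}(c)\,\bar\psi_{ic}\Big],\tag{8}
$$
where $V(\vartheta)=2\sum_cp_\vartheta(c)\log p_\vartheta(c)-\gamma\|p_\vartheta\|^2$.

Fix $\vartheta$ with $V(\vartheta)\le\inf V+\epsilon$. Letting the route law approach a point mass shows that $\inf V\le-\gamma$. Hence $\gamma(1-\|p_\vartheta\|^2)\le2\log J+\epsilon$, and so
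$$
\max_cp_\vartheta(c)\ge\|p_\vartheta\|^2\ge1-\epsilon .
$$
Rotations by multiples of $2\pi/J$ preserve $V$. Let $\theta_i^\circ$ be a rotation of $\vartheta$ whose most likely route is $\omega_i$. Then $\|\theta^\circ\|=O(\sqrt d)$, so $\theta^\circ\in\Theta$.

The function $\psi$ is Lipschitz, and each color has $P/J$ independent rows. Therefore
$$
\mathbb E\max_c\big|\bar\psi_{ic}-m_++\Gamma\mathbf 1\{c=\omega_i\}\big|=O(P^{-1/2}+\tau)=o(1).
$$
On $\mathcal V$ we have $\Delta(\hat\theta)\ge C_{w^\star}(\hat\theta)-C_{w^\star}(\theta^\circ)$. By (8), up to an error of expectation $o(1)$, this is at least
$$
\lambda\Big[(H-1)\Gamma\,\frac1{d'}\sum_i\big(1-\epsilon-p_{\hat\theta_i}(\omega_i)\big)-\epsilon\Big].
$$
This expression is bounded and $\mathbb P(\mathcal V)\to1$. By (7),
$$
\mathbb E[\Delta(\hat\theta)\mathbf 1_{\mathcal V}]\ge\lambda\big[(H-1)(2E_k(b)-3\epsilon)(1-3\epsilon)-\epsilon\big]-o(1),
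$$
uniformly over learners. The worst-case expected regret is at least the left side. Let $D\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 3.** The conditions on $N$ imply $d=o(D)$ and $N\le D$. Theorem 2 gives the lower limit.

For the upper limit, apply Theorem 1 with a fixed $\varepsilon$, $\bar b=2Hb$, $\chi=\log^2D$ and $\delta=D^{-2}$. Then $N_\star=O(N_k\log^5D)\le N$ for large $D$. Regret never exceeds $4\lambda BH$, so the failure event contributes $o(1)$ to its mean. Now let $\varepsilon\to0$. Inequality (5) is part of Lemma 9. ∎

## D Proofs of the Supporting Lemmas

**Proof of Lemma 8.** We may assume that $X\in(0,1)$. The general case follows by shrinking $X$ toward $1/2$ and taking a weak limit of the measures $\gamma$.

Put $T=2X-1$. For complex $|u|<1$, let $\omega=(1+u)/(1-u)$ and $g(u)=\log\mathbb E\omega^T$. Since $\operatorname{Re}\omega^T>0$, the function $g$ is analytic and $|\operatorname{Im}g|<\pi/2$. It has an expansion $\sum_{n\ge1}g_nu^n$ with real coefficients.

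At $u=e^{i\varphi}$ with $0<\varphi<\pi$, we have $\omega=ie^x$, where $x=\log\cot(\varphi/2)$. The boundary value $a(\varphi)$ of $\operatorname{Im}g$ satisfies
$$
\tan a(\varphi)=\frac{\mathbb E[e^{xT}\cos(\pi T/2)\tan(\pi T/2)]}{\mathbb E[e^{xT}\cos(\pi T/2)]}.
$$
The derivative of this ratio in $x$ is the covariance of $T$ and $\tan(\pi T/2)$ under a tilted law, so it is nonnegative. Thus $a$ is nonincreasing in $\varphi$, with values in $[-\pi/2,\pi/2]$. Consequently there is a random angle $\varphi_0\in[0,\pi]$ such that $a(\varphi)=\frac\pi2\mathbb E\operatorname{sign}(\varphi_0-\varphi)$ almost everywhere.

Bounded convergence gives
$$
g_n=\frac2\pi\int_0^\pi a(\varphi)\sin(n\varphi)\,d\varphi=\frac{1+(-1)^n-2\,\mathbb E\cos(n\varphi_0)}n .
$$
Put $p=\sin^2(\varphi_0/2)$. Summing the series for real $u$ yields
$$
g(u)=\mathbb E\log\frac{1-2u\cos\varphi_0+u^2}{1-u^2}=\mathbb E\log\big((1-p)\omega^{-1}+p\,\omega\big).
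$$
Set $\omega=e^{z/2}$, add $z/2$ to both sides, and let $\gamma$ be the law of $p$. ∎

**Proof of Lemma 9.** The Bernoulli cumulants satisfy $\kappa_1(p)=p$ and $\kappa_{r+1}=p(1-p)\kappa_r'$. For $r\ge2$, $\kappa_r$ has degree exactly $r$ and vanishes at $0$ and $1$. Hence $1,\kappa_2,\dots,\kappa_k$ form a basis of $\mathcal P_k$. Write the minimizer in (2) as $e_0+\sum_{r=2}^ke_rb^r\kappa_r(p)$.

Fix a prefix $s$, and let $\kappa_r(s)$ be the $r$th cumulant of $y=y(s,a)$ under the teacher. Apply Lemma 8 to $(y-\min y)/b$ and differentiate at zero. Since $\mathbb Ey=0$, this gives
$$
\psi(s)=\int F_b\,d\gamma,\qquad\kappa_r(s)=b^r\int\kappa_r(p)\,d\gamma(p)\quad(r\ge2).
$$
It follows that
$$
\Big|\psi(s)-e_0-\sum_{r=2}^ke_r\kappa_r(s)\Big|\le E_k(b).\tag{9}
$$

A cumulant of order $r$ is a linear combination of products of moments of total order $r$. It is therefore the mean of a fixed homogeneous polynomial $\mathsf k_r$ of degree $r$ in $r$ independent copies. Take
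$$
\mathsf p(y_0,\dots,y_k)=-y_0+\sum_{r=2}^ke_r\mathsf k_r(y_1,\dots,y_r),
$$
and substitute (9) into (1). The error at position one does not depend on $\theta$, so we absorb it into $c$. The other $H-1$ positions give (3).

For (5), put $p=(1+\cos\varphi)/2$. Then $1-p+pe^b$ is proportional to $1+2\rho\cos\varphi+\rho^2$. Hence
$$
F_b(p)=(\text{an affine function of }p)+2\sum_{n\ge2}(-1)^{n+1}\frac{\rho^n}n\cos(n\varphi).
$$
For $f\in\mathcal P_k$, integrating $F_b-f$ against $\cos((k+1)\varphi)$ proves the lower bound.

Truncating the series at $n=k$ leaves a remainder $e(p)$ of size at most $2\rho^{k+1}/((k+1)(1-\rho))$. Add $(e(1)-e(0))(p-\frac12)$ to the truncated series. Since $F_b(0)=F_b(1)$, the result lies in $\mathcal P_k$, and the error bound at most doubles. ∎

**Proof of Lemma 10.** Apply Lemma 5 to the second-moment matrix of $(z,1)\in\mathbb R^{D+1}$. This gives at most $4(D+1)$ comparisons, with weights satisfying $\sum_is_iz_iz_i^\top\succeq G$ and $\sum_is_i\le9$. Take $\lceil Ds_i\rceil$ copies of each. Then $M\le9D+4(D+1)\le17D$ and $\Sigma\succeq DG$.

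Let $Z$ be the matrix with rows $z_i^\top$. Assumption 3 gives $\mathbb E[u_lu_l^\top]\preceq(\chi/D)\Sigma$, and hence
$$
\mathbb E[\alpha(u_l)\alpha(u_l)^\top]\preceq(\chi/D)\,Z\Sigma^{-1}Z^\top .
$$
The matrix $Z\Sigma^{-1}Z^\top$ is an orthogonal projection of rank at most $D$. This proves (6). ∎

**Proof of Lemma 11.** A query at an answer reveals
$$
\xi=R/\lambda+\log(\pi_{\rm pre}/\pi_{\rm tea}),
$$
which equals $\log(\pi^\star/\pi_{\rm tea})$ plus a constant depending only on the prompt. Query one fixed answer to the prompt, and call its value $\xi_0$. Every answer then has $X=e^{\xi-\xi_0-\bar b}\in[e^{-2\bar b},1]$.

Let $m_a$ be the mean of $X$ over teacher completions of $(s,a)$. It is a prompt-dependent constant times the ratio of the probabilities of the prefix $(s,a)$ under $\pi^\star$ and $\pi_{\rm tea}$. Thus $\log m_a-\log m_{a'}=v^\top z$.

From $L$ independent completions, form
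$$
T_a=\sum_{i=1}^L\frac1i\prod_{j\le i}(1-X_j).
$$
The series for $-\log$ shows that $0\le T_a\le2\bar b$ and
$$
0\le-\log m_a-\mathbb ET_a\le(1-m_a)^{L+1}/m_a\le\beta .
$$
Return $Y=T_{a'}-T_a$. ∎

**Proof of Lemma 12.** Write $Q=Q_\theta$, and let $\|\cdot\|_Q$ be the $L^2(Q)$ norm. Put $\Omega=S/\sqrt q\ge1$. By (4),
$$
\Omega^k\sqrt{t/D}=\eta,\qquad S/q\le\Omega^2,\qquad\sigma\sqrt\chi\le S/2.\tag{10}
$$

*Truncation and label bias.* By (6) and Markov's inequality, $Q(c_0=0)\le r\eta$. Let $\bar{\mathbf x}$ be the mean label vector. On $\{c_0=1\}$,
$$
|\alpha_l^\top(\bar{\mathbf x}-\mathbf x)|\le\sqrt{\Lambda M}\,\beta\le\eta,\qquad|\alpha_l^\top\bar{\mathbf x}|\le b+1 .
$$
Put $g_l=\prod_{j>l}\alpha_j^\top\bar{\mathbf x}$. The desired mean is then within $K\eta$ of $\mathbb E_Q[c_0g_0]$. A sketch of rate $q$ has mean $\bar{\mathbf x}$. Its coordinates lie in $[-\sigma/q,\sigma/q]$ and have variance at most $\sigma^2/q$.

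*Size of the partial products.* Fix $1\le l<r$ and condition on the earlier sketches. The function $f_1(x)=\|c_{l-1}\alpha_l^\top x\|_Q$ is convex. By (6), it is $\tau^{l-1}\sqrt{\chi/D}$-Lipschitz. Also,
$$
\mathbb Ef_1(\hat{\mathbf x}^l)^2\le\|c_{l-1}\|_Q^2\big((b+1)^2+\Lambda\sigma^2/q\big)\le\Omega^2\|c_{l-1}\|_Q^2 .
$$
By Lemma 6 and (10), with probability at least $1-e^{-t}$,
$$
\|c_l\|_Q\le f_1(\hat{\mathbf x}^l)\le\Omega\|c_{l-1}\|_Q+\sqrt2\,(S/q)^l\sqrt{t/D}\le\Omega\|c_{l-1}\|_Q+2\Omega^l .
$$
The last step uses $q^{-l/2}\le\Omega^k$. When all these events hold, $\|c_l\|_Q\le(2l+1)\Omega^l$ for every $l<r$.

*Replacing one factor.* Under the same conditioning, put $h=c_{l-1}g_l$. Then
$$
\big|\mathbb E_Q[c_lg_l]-\mathbb E_Q[c_{l-1}g_{l-1}]\big|\le f_2(\hat{\mathbf x}^l),
$$
where
$$
f_2(x)=\big|\mathbb E_Q[h\,\alpha_l^\top(x-\bar{\mathbf x})]\big|+\mathbb E_Q\big[|h|\,(|\alpha_l^\top x|-\tau)_+\big].
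$$
This function is convex and $2\|h\|_Q\sqrt{\chi/D}$-Lipschitz. Its first term has mean at most $\|h\|_Q\,\sigma\sqrt{\chi/(qD)}$.

For the second term, put $\varsigma=\sigma\sqrt\Lambda/q$. On $\{c_0=1\}$, Hoeffding's inequality gives
$$
\mathbb P\big(|\alpha_l^\top(\hat{\mathbf x}^l-\bar{\mathbf x})|>a\big)\le2e^{-a^2/(2\varsigma^2)} .
$$
Since $\tau-(b+1)\ge\varsigma\sqrt{\log D}$, integrating this tail bounds the mean of the second term by $3\|h\|_Q\,\varsigma/\sqrt D$. Lemma 6 now gives, with probability at least $1-e^{-t}$,
$$
f_2(\hat{\mathbf x}^l)\le5\|h\|_Q\,(S/q)\sqrt{t/D}.
$$
On the events from the previous step, $\|h\|_Q\le K\Omega^{l-1}$. Because $l+1\le k$, (10) bounds the right side by $K\eta$.

*The last factor.* Condition on all the $\hat{\mathbf x}^l$, and put $\mathbf a=\mathbb E_Q[c_{r-1}\alpha_r]$. Then $\mathbb E_Q[c_{r-1}g_{r-1}]=\mathbf a^\top\bar{\mathbf x}$ and $\|\mathbf a\|\le\|c_{r-1}\|_Q\sqrt{\chi/D}$.

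The variables $\mathbf a^\top\tilde{\mathbf x}^j$ are independent and unbiased for $\mathbf a^\top\bar{\mathbf x}$, with variance at most $9t\|\mathbf a\|^2\sigma^2/q$. Each lies within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, their median does so with probability at least $1-e^{-t}$. Its error is then at most $K\Omega^r\sqrt{t/D}\le K\eta$.

Adding the errors and the failure probabilities proves the lemma. ∎

**Proof of Lemma 13.** By averaging over internal randomness, we may assume that the algorithm is deterministic. We may also assume that it reads exactly $N$ distinct coordinates, with $1\le N\le n$.

For a multi-index $\alpha$, let $\mathrm{He}_\alpha$ be the corresponding product of probabilists' Hermite polynomials. Differentiating the Gaussian density gives
$$
\partial^\alpha f(x)=\tau^{-|\alpha|}\,\mathbb E[\mathbf 1\{\text{accept}\}\,\mathrm{He}_\alpha(g)] .
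$$
Let $M_t^\alpha$ be the conditional mean of $\mathrm{He}_\alpha(g)$ after $t$ reads. Unread coordinates remain independent standard Gaussians. Thus $M_t^\alpha=\mathrm{He}_\alpha(g)$ if the whole support of $\alpha$ has been read, and $M_t^\alpha=0$ otherwise.

Put $p=2\log n$ and
$$
a_r=\sup_{t\le N}\ \sup_{|T_\alpha|\le1}\Big\|\sum_{|\alpha|=r}T_\alpha M_t^\alpha\Big\|_{L^p},
$$
where the coefficients $T_\alpha$ are deterministic. Then $a_0=1$ and $\sum_{|\alpha|=r}|\partial^\alpha f(x)|\le\tau^{-r}a_r$.

If step $t$ reads coordinate $i$, the increment of $\sum_\alpha T_\alpha M_t^\alpha$ is
$$
\sum_{j=1}^r\mathrm{He}_j(g_i)\sum_{|\alpha'|=r-j}T_{\alpha'+je_i}M_{t-1}^{\alpha'} .
$$
The new Gaussian is independent of the past, and $\|\mathrm{He}_j(g_i)\|_{L^p}\le K_jp^{j/2}$. Bound the absolute value of the inner sum by its maximum over the $n$ possible values of $i$. That maximum has $L^p$ norm at most $n^{1/p}a_{r-j}\le2a_{r-j}$. Lemma 7 gives
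$$
a_r\le K_r\sqrt{pN}\sum_{j=1}^rp^{j/2}a_{r-j}.
$$
Induction yields $a_r\le K_r(Np^2)^{r/2}$. Passing from multi-indices to ordered tuples costs a factor of at most $r!$. ∎

**Proof of Lemma 14.** Let $f$ be as in Lemma 13, with $n=PA$ and $N'A$ reads, and put $h(X)=f(UX)$. Write $\partial_j^\alpha$ for a derivative of order $r=|\alpha|$ in the entries of row $j$. By the chain rule, $\partial_j^\alpha h$ is a sum of order-$r$ derivatives of $f$ with coefficients
$$
U_{\ell_1j}\cdots U_{\ell_rj}=P^{-r/2}(-1)^{(\ell_1+\dots+\ell_r)\cdot j}.
$$
At every $X$, Lemma 13 therefore gives
$$
|\partial_j^\alpha h|\le K_r\varrho^{r/2},\qquad\Big|\sum_j\sigma_j\partial_j^\alpha h\Big|\le K_r\,\Xi\,\varrho^{r/2}.\tag{11}
$$
The second bound requires all its terms to be evaluated at the same point. The next step arranges this.

Let $M_\pm(\xi)$ be the moment generating functions of $\mu_\pm$. Let $c(\xi)$ be the Taylor polynomial of degree $2k+1$ of $2(M_+-M_-)/(M_++M_-)$. Both $M_+-M_-$ and $c$ are $O(\|\xi\|^{k+1})$. Hence every mixture $\mu$ of $\mu_+$ and $\mu_-$ satisfies
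$$
M_\mu(\xi)\,c(\xi)=M_+(\xi)-M_-(\xi)+O(\|\xi\|^{2k+2}).
$$
For a polynomial $w$, we have $\int w\,d\mu=[M_\mu(\partial)w](0)$. It follows that
$$
\int w\,d(\mu_+-\mu_-)=\int c(\partial)w\,d\mu\tag{12}
$$
whenever $\deg w\le2k+1$. For a smooth $w$, subtract its Taylor polynomial at zero. Since the supports are compact, (12) then holds with error at most $K\max_{|\alpha|=2k+2}\sup|\partial^\alpha w|$.

Differentiate $\Phi(s)=\mathbb E_sh(X)$, and apply (12) to each row with $\mu$ equal to that row's current law. By the first bound in (11),
$$
\Phi'(s)=\frac12\sum_j\sigma_j\,\mathbb E_s\!\int h(X_{-j},x)\,d(\mu_+-\mu_-)(x)
=\frac12\,\mathbb E_s\sum_j\sigma_j\,c(\partial_j)h(X)+O(P\varrho^{k+1}).
$$
The polynomial $c$ is the same for every row, and all its terms have degree at least $k+1$. By the second bound in (11), the remaining sum is $O(\Xi\varrho^{(k+1)/2})$. Integrating over $s\in[-1,1]$ completes the proof. ∎

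## E Proofs in Section 5

**Proof of Proposition 4.** In the lower bounds of Parts 1 and 2, tokens are $\pm1$, and every target prompt has a source copy with the same features. We take $\pi_{\rm pre}=\pi_{\rm tea}$ and $R=\frac12+\lambda\log(\pi_{w^\star}/\pi_{\rm tea})$. Prompt $i$ has an independent uniform parameter $w_i\in\{\pm b/2\}$, which the teacher sets to zero. On the event that prompt $i$ is never queried, the learner's transcript is the same for both values of $w_i$.

*Part 1.* We have $|C_{w^\star}-C_{w_{\rm tea}}|\le\lambda Hb$, which proves the upper bound.

For the lower bound, use $d$ prompts. The logit is $w_ia_h$ at positions $h\ne2$. At position two it is $8Ha_1a_2$, for both the teacher and the truth. The student's logit is $\theta_ia_h$ at every position. The calibration dimension is $d+1$. The matrices in Assumption 3 are diagonal, and $\chi=2$ is valid.

Put $\mu_i=\tanh\theta_i$. Let $I(\mu)\in[0,\log2]$ be the KL divergence of a sign with mean $\mu$ from a uniform sign. Then
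$$
C_{w^\star}(\theta)=\text{const}+\frac\lambda d\sum_i\big[H(I(\mu_i)-8\mu_i^2)-(H-1)w_i\mu_i\big].
$$
The function $I(\mu)-8\mu^2$ is minimized at points $\pm\mu_*$, where $\mu_*=\tanh\theta_*$ and $\theta_*=16\mu_*\le16$. Comparison with $\mu=1$ gives $\mu_*^2\ge1-(\log2)/8$, so $\mu_*\ge0.95$.

Compare the learner with the student $(\theta_*\operatorname{sign}w_i)_i$, which lies in the ball of radius $B=D$. Since $\mathbb E[w_i\hat\mu_i]\le\frac b2\,\mathbb P(i\text{ is queried})$, we obtain
$$
\mathbb E\Delta(\hat\theta)\ge\lambda(H-1)\frac b2\Big(0.95-\frac Nd\Big)\ge\frac{\lambda(H-1)b}5 .
$$

*Part 2.* Use $D$ prompts, with logit $w_ia_h$ at every position. Then $G=(2/D)I$, and $\chi=1$ is valid for any student class. On prompt $i$,
$$
{\rm KL}(\hat\pi\|\pi^\star)={\rm KL}(\hat\pi\|\pi_{\rm tea})-w_i\,\mathbb E_{\hat\pi}\sum_ha_h+H\log\cosh(b/2).
$$
The teacher's divergence is $H\log\cosh(b/2)$. On the event that prompt $i$ is not queried, the middle term has mean zero. On the complementary event, the left side is nonnegative. At least $D-N$ prompts are never queried, which proves the claim.

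*Part 3.* Choose a uniform target prompt in block $i$. Query an answer with first route $c$ and independent uniform contents. The reward lies in $[0,1]$ and has mean $\frac12-\lambda(H-1)\bar\psi_{ic}$.

Take $n_0$ such samples for each pair $(i,c)$. Within a block, the largest error of the $J$ sample means has expectation at most $\frac12\sqrt{J/n_0}$. Minimizing (8) with these estimates gives expected regret at most $\sqrt{J/n_0}$. Taking $n_0=\lceil J/\varepsilon^2\rceil$ uses $O(d/\varepsilon^2)$ target queries. ∎
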